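\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gal}{Gal}

\title{Exceptional Alphabets and Noise Limits\\ in Finite Alphabet Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bendory, Edidin and Gonzalez showed that, over a generic alphabet, periodic signals with equal Fourier magnitudes define homometric partitions. We determine exactly which alphabets of $K\geq3$ real letters have this property at every length $N$. Apart from a pair of opposite letters, the only obstruction is a quadratic relation of the shape $L_1L_2=L_3L_4$ with real cyclotomic coefficients. In particular, the property fails for every integer alphabet, even for sparse signals. We also bound how robust it can be. For every alphabet and every large $N$ divisible by eight, two non-homometric signals have autocorrelations within $O(N^{-(2K-4)})$ of each other. This exponent is optimal for $K=3$, within one of optimal for even $K$, and within three for odd $K$. The alphabets that nearly attain it come from dihedral number fields.
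\end{abstract}

\section{Introduction}

A diffraction experiment records the Fourier magnitudes of a crystal and loses the phases. Since a crystal contains only a few kinds of atoms, it is natural to model it as a periodic signal with values in a small alphabet. For two letters, the ambiguities of this problem are the homometric sets of Patterson~\cite{patterson}; see also~\cite{rosenblatt,elser}. Sparse signals with unrestricted non-zero values are studied in~\cite{BE}, and their stability in~\cite{ZZ}.

The theory for $K$ letters was started by Bendory, Edidin and Gonzalez~\cite{BEG}. A signal of length $N$ partitions $\Z_N$ according to its values. Their main theorem says that if the letters are generic, or if one is zero and the rest are generic, then two signals have equal Fourier magnitudes precisely when their partitions are homometric. In physical terms, the data reveal the distances between atoms of each pair of kinds. The proof discards every alphabet at which some non-zero integer quadratic form with coefficients of size at most $N$ vanishes.

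This leaves two questions. First, which of the discarded alphabets really fail? Atomic numbers, for instance, are integers and are far from generic. Second, how accurately must the data be known for the conclusion to survive? With one letter equal to zero there are $\binom K2$ quadratic monomials in the others. By the pigeonhole principle, an argument that treats all forms alike can therefore certify a tolerance of order at most $N^{1-\binom K2}$. Noise in the binary problem is considered in~\cite{elser,EE}, but we know of no earlier answer to either question for $K\geq3$.

In this paper we answer the first question for the property of succeeding at all lengths, and the second up to a bounded error in the exponent. Throughout, the letters are real and $K\geq3$. Call an alphabet {\em faithful} if the conclusion of~\cite{BEG} holds for it at every length, and {\em exceptional} otherwise. Theorem~\ref{thm:main} characterizes the exceptional alphabets. Either two letters are negatives of each other, or the rational quadratic relations among the differences of the letters have a non-zero linear combination of the shape $L_1L_2-L_3L_4$, where the $L_j$ are linear forms with real cyclotomic coefficients. Thus all integer alphabets are exceptional. On the other hand, from five letters on, some quadratic relations are harmless. If $(r,s,v)$ is a generic point of a sphere then $\{0,1,r,s,v\}$ can be faithful, while a generic point of a one-sheeted hyperboloid gives an exceptional alphabet; see Example~\ref{ex:sphere}.

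For the second question, let $\delta_S(N)$ be the least sup-norm distance between the autocorrelations of two non-homometric signals of length $N$ over the alphabet $S$. Theorem~\ref{thm:gap} shows that
\begin{align*}
\delta_S(N)&\leq C N^{-(2K-4)} &&\text{for every $S$ and all large $N$ divisible by $8$},\\
\delta_S(N)&\geq c N^{-(2K-3)} &&\text{for a suitable $S$ and all $N$, when $K$ is even}.
\end{align*}
For odd $K$ the second exponent is $2K-1$, except that for $K=3$ it is $2$ and the bounds match. So no alphabet tolerates a fixed level of worst-case noise, but the best exponent is linear in $K$ rather than quadratic. Along the way we show that, for even $K$, the least degree of a number field containing a faithful alphabet is exactly $2K-2$ (Theorem~\ref{thm:degree}). We also estimate the length at which an integer alphabet first fails (Theorem~\ref{thm:integer}).

Several ingredients have precedents. Moving a periodic substructure is a classical source of homometric sets, and cyclotomic fields are a standard tool for studying them~\cite{patterson,rosenblatt}. Forms of the shape $L_1L_2-L_3L_4$ appear in the work of Bachoc, Serra and Z\'emor~\cite{BSZ} on Sidon spaces, which are subspaces of a field in which products factor uniquely. Our faithful alphabets adapt a construction of Sidon spaces over finite fields due to Roth, Raviv and Tamo~\cite{RRT}. What we add is the realization of every such relation by a pair of signals, and a dihedral version of their construction, which is defined over $\Q$ and survives all cyclotomic extensions.

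\begin{remark}
Our results concern worst-case pairs of signals, and say nothing against the recovery of a typical signal. We work in one dimension, and discuss other groups in Section~\ref{sec:groups}.
\end{remark}

Section~\ref{sec:background} sets up notation. Section~\ref{sec:shift} gives the basic construction and applies it to three letters. Section~\ref{sec:main} characterizes the exceptional alphabets, and Section~\ref{sec:degree} constructs faithful ones of small degree. The quantitative bounds are proved in Section~\ref{sec:noise}. Examples and open questions are collected in Sections~\ref{sec:examples} and~\ref{sec:extensions}.

\section{Background}\label{sec:background}

Fix an alphabet $S=\{\alpha_0,\ldots,\alpha_d\}$ of $K=d+1\geq3$ distinct real numbers. Write
\[
\beta=(\alpha_1-\alpha_0,\ldots,\alpha_d-\alpha_0),\qquad \Delta=\max_{i,j}|\alpha_i-\alpha_j|,
\]
and call $\Delta$ the diameter of $S$. A signal $x\in S^N$ is indexed by $\Z_N$. Its autocorrelation is
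\[
a_x[\ell]=\sum_{r\in\Z_N}x[r]\,x[r+\ell].
\]
The discrete Fourier transform of $a_x$ is $|\hat x|^2$, so $a_x$ carries the same information as the Fourier magnitudes.

\begin{definition}[Homometric signals]
Let $A_i(x)=\{r\mid x[r]=\alpha_i\}$. The {\em type} of $x$ is $(n_0,\ldots,n_d)$, where $n_i=|A_i(x)|$. Signals $x,x'\in S^N$ are {\em homometric} if their partitions are homometric in the sense of~\cite{BEG}: for all $i,j$, the multi-set of cyclic distances between $A_i(x)$ and $A_j(x)$ equals the one between $A_i(x')$ and $A_j(x')$.
\end{definition}

If the letters are regarded as indeterminates, the coefficient of $\alpha_i\alpha_j$ in $a_x[\ell]$, for $0\leq\ell\leq N/2$, is the multiplicity of $\ell$ in this multi-set (doubled if $\ell=N/2$). Hence, as observed in~\cite{BEG}, two signals are homometric exactly when $a_x=a_{x'}$ holds identically in the letters.

\begin{definition}[Gap and faithful alphabets]
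The {\em gap} of $S$ at length $N$ is
\[
\delta_S(N)=\min\{\|a_x-a_{x'}\|_\infty \mid x,x'\in S^N \text{ are not homometric}\}.
\]
The alphabet is {\em faithful} if $\delta_S(N)>0$ for all $N$. Otherwise it is {\em exceptional}, and $\nu(S)$ denotes the least $N$ with $\delta_S(N)=0$.
\end{definition}

The {\em pattern} $X$ of a signal $x$ is obtained by replacing $\alpha_0$ by $0$, and $\alpha_i$ by an indeterminate $t_i$ for $i\geq1$. Every function $\Z_N\to\{0,t_1,\ldots,t_d\}$ is the pattern of a signal. To a pair $x,x'$ we attach the quadratic forms
\[
D_\ell=a_X[\ell]-a_{X'}[\ell]\in\Z[t_1,\ldots,t_d],\qquad \ell\in\Z_N.
\]
Note that $D_{-\ell}=D_\ell$. Each coefficient of $D_\ell$ has absolute value at most $N$, and these absolute values add up to at most $2N$.

\begin{lemma}\label{lem:forms}
The signals $x,x'$ are homometric if and only if $D_\ell=0$ for all $\ell$. The number $a_x[\ell]-a_{x'}[\ell]-D_\ell(\beta)$ does not depend on $\ell$, and it is zero if $\alpha_0=0$ or if $x,x'$ have the same type.
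\end{lemma}

\begin{proof}
Since $x[r]=\alpha_0+X[r](\beta)$, we have, identically in the letters,
\begin{equation}\label{eq:translate}
a_x[\ell]=N\alpha_0^2+2\alpha_0\sum_{i\geq1}n_i\beta_i+a_X[\ell](\beta).
\end{equation}
This gives the second assertion. If $x,x'$ are homometric, setting the indeterminate $\alpha_0$ to zero gives $D_\ell=0$. Conversely, suppose all $D_\ell$ vanish. As $D_0=\sum_{i\geq1}(n_i-n_i')t_i^2$, the types agree, and \eqref{eq:translate} shows that $a_x=a_{x'}$ identically.
\end{proof}

Let $\A$ be the field of all real numbers that lie in some cyclotomic field. It contains the sines and cosines of all rational multiples of $\pi$. By the evaluation of quadratic Gauss sums, it also contains the square roots of all positive rationals.

\begin{definition}[Relations and split forms]
Let $I(\beta)$ be the space of rational quadratic forms in $t_1,\ldots,t_d$ that vanish at $\beta$, and let $I_\A(\beta)$ be its span over $\A$. A quadratic form is {\em split} over a field $F$ if it equals $L_1L_2-L_3L_4$ for some linear forms $L_j$, possibly zero, with coefficients in $F$.
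\end{definition}

Split forms are the forms of weight at most two in~\cite[Section~5]{BSZ}. A form $Q$ over $\A$ belongs to $I_\A(\beta)$ if and only if all of its Galois conjugates vanish at $\beta$. To see this, write $Q=\sum_s c_sQ_s$, where the $Q_s$ are rational and the $c_s$ are a basis of a Galois number field containing the coefficients, and use that the matrix of conjugates of the $c_s$ is invertible.

\section{Shifting a sublattice and three-letter alphabets}\label{sec:shift}

All of our counterexamples keep the odd positions of a signal fixed and shift the even ones. For an integer linear form $L$, let $L^+$ be the sum of its terms with positive coefficient, and let $w(L)$ be the sum of those coefficients. Thus $L=L^+-(-L)^+$, and $L^+$ is a sum of $w(L)$ indeterminates.

\begin{lemma}\label{lem:shift}
Let $n$ be divisible by $4$. Let $U[j],V[j]$, for $j\in\Z_n$, be integer linear forms such that $U[j]=0$ for odd $j$, $V[j]=0$ for even $j$, and
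\[
U[j+n/2]=-U[j],\qquad V[j+n/2]=-V[j].
\]
Let $k,m$ be positive integers with $k\geq k_0=\max_j w(U[j])$ and $m\geq m_0=\max_j w(V[j])$. Then there are signals $x,x'$ of length $N=nkm$ and of the same type with
\begin{equation}\label{eq:shift}
D_\ell=\frac12\sum_{j\in\Z_n}U[j]\bigl(V[j+\ell]+V[j-\ell]\bigr)\qquad\text{for all }\ell.
\end{equation}
The proportion of their entries that differ from $\alpha_0$ is at most $k_0/k+m_0/m$.
\end{lemma}

\begin{proof}
Each $j\in\Z_n$ has $k$ lifts to $\Z_{nk}$. Choose $p\colon\Z_{nk}\to\{0,t_1,\ldots,t_d\}$ whose values at the lifts of $j$ add up to $U[j]^+$, and put $P[r]=p[r\bmod nk]$ for $r\in\Z_N$. Similarly, each $i\in\Z_{nk}$ has $m$ lifts to $\Z_N$. Choose $R\colon\Z_N\to\{0,t_1,\ldots,t_d\}$ whose values at the lifts of $i$ add up to $V[i\bmod n]^+$. Finally, put $P'[r]=P[r+n/2]$.

Both $P$ and $P'$ are supported on even positions, and $R$ on odd positions. So $X=P+R$ and $X'=P'+R$ are patterns of the same type, and they satisfy the stated sparsity bound. Since $a_P=a_{P'}$, only the cross terms contribute to $D_\ell$. Summing first over the lifts of each $i$, and then over the lifts of each $j$, we get
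\begin{align*}
D_\ell&=\sum_{r\in\Z_N}(P[r]-P'[r])\bigl(R[r+\ell]+R[r-\ell]\bigr)\\
&=\sum_{i\in\Z_{nk}}(p[i]-p[i+n/2])\bigl(V[i+\ell]^++V[i-\ell]^+\bigr)\\
&=\sum_{j\in\Z_n}U[j]\bigl(V[j+\ell]^++V[j-\ell]^+\bigr).
\end{align*}
Replacing $j$ by $j+n/2$ in the last sum changes $U,V$ to $-U,-V$. The average of the two expressions is \eqref{eq:shift}.
\end{proof}

The case $n=8$ will give all of our quantitative counterexamples. Let $\chi(\ell)$ be $1$ for $\ell\equiv\pm1\pmod 8$, $-1$ for $\ell\equiv\pm3\pmod 8$, and $0$ for even $\ell$.

\begin{lemma}\label{lem:eight}
Let $A,B$ be integer linear forms, and let $m$ be a positive integer with $w(\pm A),w(\pm B)\leq m$. Then there are signals of length $8m$ and of the same type with
\[
D_\ell=\chi(\ell)\bigl((t_1+t_2)A+(t_2-t_1)B\bigr)\qquad\text{for all }\ell.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shift} with $n=8$, $k=1$ and
\[
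U=(t_1,0,t_2,0,-t_1,0,-t_2,0),\qquad V=(0,A,0,B,0,-A,0,-B).
\]
Then $D_1=t_1(A-B)+t_2(A+B)$ and $D_\ell=0$ for even $\ell$. The other values follow from $D_{\ell+4}=-D_\ell$ and $D_{-\ell}=D_\ell$.
\end{proof}

For three integer letters, this already locates the first failure up to a constant factor.

\begin{proposition}\label{prop:three}
If $S=\{0,p,q\}$ with coprime integers $0<p<q$, then $q\leq\nu(S)\leq8q$.
\end{proposition}

\begin{proof}
Here $\beta=(p,q)$. Take $A=qt_1-pt_2$, $B=0$ and $m=q$ in Lemma~\ref{lem:eight}. Then $D_1\neq0$ and all $D_\ell(\beta)=0$, so $\delta_S(8q)=0$ by Lemma~\ref{lem:forms}.

Now let $N<q$, and suppose that $D_\ell=at_1^2+bt_1t_2+ct_2^2$ vanishes at $(p,q)$. Then $q$ divides $a$, and $|a|\leq N$, so $a=0$. Hence $bp+cq=0$, and in the same way $b=0$ and then $c=0$. Thus $\delta_S(N)>0$.
\end{proof}

\section{The exceptional alphabets}\label{sec:main}

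We can now state the exact range of validity of the theorem of~\cite{BEG}.

\begin{theorem}[Exceptional alphabets]\label{thm:main}
The alphabet $S$ is exceptional if and only if at least one of the following holds.
\begin{description}
\item[(a)] Two distinct letters satisfy $\alpha_i=-\alpha_j$.
\item[(b)] The space $I_\A(\beta)$ contains a non-zero form that is split over $\A$.
\end{description}
In case (b), for every $\varepsilon>0$ there is an integer $N_0$ with the following property. For every sufficiently large multiple $N$ of $N_0$, there are non-homometric $x,x'\in S^N$ of the same type, with $a_x=a_{x'}$ and with at most $\varepsilon N$ entries different from $\alpha_0$.
\end{theorem}

\begin{remark}
Case (a) is the familiar sign ambiguity. When $\alpha_0=0$, the last assertion says that in case (b) neither a small density of atoms nor knowledge of the chemical formula removes the failure.
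\end{remark}

\begin{proof}
If (a) holds, the constant signals $\alpha_i$ and $\alpha_j$ have the same autocorrelation and are not homometric.

Suppose that (b) holds, with $0\neq Q=L_1L_2-L_3L_4\in I_\A(\beta)$. Choose $n$ divisible by $8$ such that the coefficients of the $L_j$ lie in $\Q(\zeta^2)$, where $\zeta=e^{2\pi\ii/n}$. After multiplying the $L_j$ by a common integer, we may assume that they lie in $\Z[\zeta^2]$. Let $\Tr$ denote the trace from $\Q(\zeta)$ to $\Q$, applied to each coefficient of a form. Put $\omega=\zeta+\zeta^{-1}\neq0$ and
\begin{gather*}
G=L_1+\ii L_3,\qquad H=\omega(L_2-\ii L_4),\\
U[j]=\Tr(\zeta^jG),\qquad V[j]=\Tr(\zeta^jH).
\end{gather*}
The forms $U[j],V[j]$ have integer coefficients, and they change sign under $j\mapsto j+n/2$. Because $8$ divides $n$, the map $\zeta\mapsto-\zeta$ defines an automorphism that fixes $\zeta^2$ and $\ii$. It fixes $G$ and negates $H$. Hence $U[j]=0$ for odd $j$ and $V[j]=0$ for even $j$, and Lemma~\ref{lem:shift} applies.

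To evaluate \eqref{eq:shift}, expand the two traces as sums over automorphisms $g$ and $g'$. The sum of $(g(\zeta)g'(\zeta))^j$ over $j\in\Z_n$ is $n$ if $g$ is $g'$ composed with complex conjugation, and is zero otherwise. Therefore
\[
\sum_{j\in\Z_n}U[j]V[j+\ell]=n\Tr(\zeta^\ell\,\overline GH).
\]
The real part of $\overline GH$ is $\omega Q$, and the trace is invariant under complex conjugation. So
\[
D_\ell=\frac n2\Tr\bigl((\zeta^\ell+\zeta^{-\ell})\overline GH\bigr)=n\Tr(\zeta^\ell\omega Q).
\]
Write $Q=\sum_sc_sQ_s$ in a basis $(Q_s)$ of $I(\beta)$. The $c_s$ are rational combinations of the coefficients of $Q$, so they lie in $\Q(\zeta)$, and
\[
D_\ell=n\sum_s\Tr(\zeta^\ell\omega c_s)\,Q_s\in I(\beta).
\]
Thus $a_x=a_{x'}$ by Lemma~\ref{lem:forms}. The powers of $\zeta$ span $\Q(\zeta)$ and the trace pairing is non-degenerate, so some $D_\ell$ is non-zero. Hence $x,x'$ are not homometric. For the last assertion, fix $k\geq k_0$ with $k_0/k\leq\varepsilon/2$, put $N_0=nk$, and let $m$ be large.

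Conversely, suppose that neither (a) nor (b) holds, and let $x,x'\in S^N$ satisfy $a_x=a_{x'}$. By Lemma~\ref{lem:forms}, $D_\ell-D_0\in I(\beta)$ for all $\ell$. The Fourier transform of the even sequence $(D_\ell)$ is
\[
\widehat D_\xi=\sum_{\ell\in\Z_N}D_\ell\cos(2\pi\xi\ell/N).
\]
For $\xi\neq0$ the cosines add up to zero, so $\widehat D_\xi\in I_\A(\beta)$. On the other hand, write $\hat X[\xi]=C_1+\ii C_2$ and $\hat X'[\xi]=C_1'+\ii C_2'$, with linear forms over $\A$. Then
\[
\widehat D_\xi=C_1^2+C_2^2-C_1'^2-C_2'^2=(C_1-C_1')(C_1+C_1')-(C_2'-C_2)(C_2'+C_2)
\]
is split over $\A$. As (b) fails, $\widehat D_\xi=0$ for every $\xi\neq0$. In other words, $D_\ell=D_0$ for all $\ell$. It remains to show that $x,x'$ have the same type, for then $D_0=0$ and they are homometric.

The identity $ND_0=\widehat D_0$ reads
\[
N\sum_{i\geq1}(n_i-n_i')t_i^2=\Bigl(\sum_{i\geq1}n_it_i\Bigr)^2-\Bigl(\sum_{i\geq1}n_i't_i\Bigr)^2.
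\]
So $n_in_j=n_i'n_j'$ for $1\leq i<j$, and $n_i(N-n_i)=n_i'(N-n_i')$ for $i\geq1$. Together these give $n_in_0=n_i'n_0'$ as well. Thus
\[
n_in_j=n_i'n_j'\qquad\text{for all }0\leq i<j\leq d.
\]
If one of the signals uses at least three letters, the formula $n_i^2=(n_in_j)(n_in_h)/(n_jn_h)$ shows that each of its letters occurs equally often in the other signal, and the types agree. Otherwise both signals take their values in a single pair $\{\alpha_i,\alpha_j\}$. The pairs $(n_i,n_j)$ and $(n_i',n_j')$ then have the same sum and product, so they are equal or swapped. If they are swapped, then
\[
0=a_x[0]-a_{x'}[0]=(n_i-n_j)(\alpha_i^2-\alpha_j^2).
\]
Since (a) fails, $n_i=n_j$, and again the types agree.
\end{proof}

In many cases the criterion is a condition on the signature of one rational form.

\begin{corollary}\label{cor:signature}
If $I(\beta)$ contains a non-zero form with at most two positive and at most two negative eigenvalues, then (b) holds. This is the case for every integer alphabet. If $S$ has no pair of opposite letters, then moreover:
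\begin{description}
\item[(i)] For $K\leq4$, the alphabet is faithful if and only if $I(\beta)=0$.
\item[(ii)] If $I(\beta)$ is spanned by one non-zero form $Q$, the alphabet is faithful if and only if $Q$ has at least three positive or at least three negative eigenvalues.
\end{description}
\end{corollary}

\begin{proof}
Diagonalize the form over $\Q$ and absorb the absolute values of the diagonal entries by their square roots, which lie in $\A$. The form becomes $C_1^2+C_2^2-C_3^2-C_4^2$, which is split. For an integer alphabet, use $(\beta_2t_1-\beta_1t_2)^2$. For (i), a form that vanishes at $\beta\neq0$ is not definite, so in at most three variables it has at most two eigenvalues of each sign. For (ii), a real split form is a sum of two squares minus a sum of two squares, so it has at most two eigenvalues of each sign.
\end{proof}

\section{Faithful alphabets of small degree}\label{sec:degree}

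An alphabet with $I(\beta)=0$ cannot lie in a number field of degree below $\binom K2$. Theorem~\ref{thm:main} allows much smaller fields, and this will give the bounds on noise. Put
\[
e(K)=\begin{cases}2K-2&\text{if $K$ is even},\\ 2K&\text{if $K$ is odd}.\end{cases}
\]

\begin{theorem}\label{thm:degree}
\leavevmode
\begin{description}
\item[(i)] For every $K\geq3$ there is a faithful alphabet $\{0,\beta_1,\ldots,\beta_{K-1}\}$, where the $\beta_i$ are algebraic integers, linearly independent over $\Q$, in a subfield of $\R$ of degree $e(K)$.
\item[(ii)] For $K\geq4$, every alphabet contained in a number field of degree less than $2K-2$ is exceptional.
\end{description}
\end{theorem}

The following lemma is the argument of~\cite[Theorem~12]{RRT}, stated for an arbitrary cyclic extension.

\begin{lemma}\label{lem:cyclic}
Let $E/F$ be a cyclic extension of degree $d$, let $\sigma$ generate its Galois group, and let the entries of $u=(u_1,\ldots,u_d)$ be a basis of $E$ over $F$. If $Q$ is split over $F$ and $Q(u+T\sigma u)=0$ in $E[T]$, then $Q=0$.
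\end{lemma}

\begin{proof}
Write $Q=L_1L_2-L_3L_4$ and $\lambda_j=L_j(u)$. The map $L\mapsto L(u)$ is injective on linear forms over $F$, and the hypothesis says that
\[
(\lambda_1+T\sigma\lambda_1)(\lambda_2+T\sigma\lambda_2)=(\lambda_3+T\sigma\lambda_3)(\lambda_4+T\sigma\lambda_4).
\]
If some $\lambda_j$ is zero, then each side has a zero factor, so $L_1L_2=L_3L_4=0$. Otherwise we compare roots. After possibly exchanging $L_3$ and $L_4$, we have $\sigma\lambda_1/\lambda_1=\sigma\lambda_3/\lambda_3$. Thus $c=\lambda_1/\lambda_3$ is fixed by $\sigma$ and lies in $F$. The constant terms give $\lambda_4=c\lambda_2$. Hence $L_1=cL_3$ and $L_4=cL_2$, so $Q=0$.
\end{proof}

A cyclic extension of $\Q$ will not serve our purpose, because it is itself contained in a cyclotomic field; compare Example~\ref{ex:cyclic}. We use a dihedral extension, whose rotation subgroup survives every abelian base change.

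\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(i) A subset of a faithful alphabet is faithful, and $e(K)=e(K+1)$ for odd $K$. So we may assume that $K$ is even, and $d=K-1\geq3$ is odd.

By Shafarevich's theorem, every finite solvable group is a Galois group over $\Q$ \cite[Section~9.6]{NSW}. Let $M\subset\C$ be a Galois extension of $\Q$ whose group is dihedral of order $2d$, and let $\sigma$ be a rotation of order $d$. Choose a reflection $\tau$ whose fixed field $M^\tau$ is contained in $\R$. If $M\subset\R$ any reflection will do. Otherwise take complex conjugation, which is a reflection because $d$ is odd. Let $\rho=\tau\sigma$, another reflection. The fields $M^\tau$ and $M^\rho$ have degree $d$. The fixed field of $\sigma$ is $\Q(\theta)$, where $\theta^2\in\Q$ and $\tau\theta=\rho\theta=-\theta\neq0$. Thus $M=M^\tau(\theta)=M^\rho(\theta)$.

Let the entries of $u$ be a basis of $M^\rho$ over $\Q$. Write $u=p+\theta q$ with $p,q\in(M^\tau)^d$. Then
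\begin{equation}\label{eq:sigmau}
\sigma u=\tau\rho u=\tau u=p-\theta q.
\end{equation}
Choose an integer $j$ such that $f(T)=(T-j)^2-2$ satisfies $f(\theta)^d\neq f(-\theta)^d$. This is possible because the difference is a polynomial in $j$ in which $j^{2d-1}$ has coefficient $-4d\theta$. It follows that $f(\theta)^d\notin\Q$. Define
\[
\beta=p+(j+\sqrt2)\,q.
\]
As $M^\tau$ has odd degree, $f$ is irreducible over it, and the $\beta_i$ lie in the real field $M^\tau(\sqrt2)$ of degree $2d=e(K)$. After multiplying $u$ by an integer, we may assume that they are algebraic integers.

Let $Q\in I(\beta)$. The polynomial $Q(p+Tq)\in M^\tau[T]$ has degree at most two and vanishes at $j+\sqrt2$, so
\[
Q(p+Tq)=Q(q)f(T).
\]
In particular, $Q(u)=Q(q)f(\theta)$. Let $\mathcal N(y)=\prod_{i=0}^{d-1}\sigma^iy$. This map commutes with $\tau$ and $\rho$, so it sends both $M^\tau$ and $M^\rho$ into $\Q$. Hence both norms in the equation
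\[
\mathcal N(Q(u))=\mathcal N(Q(q))\,f(\theta)^d
\]
are rational. Since $f(\theta)^d$ is not, $Q(q)=0$. So $Q(p+Tq)$ is the zero polynomial, and $Q$ vanishes on the complex span of $p$ and $q$. By linearity and \eqref{eq:sigmau},
\begin{equation}\label{eq:line}
Q(u+T\sigma u)=0\qquad\text{for every }Q\in I_\A(\beta).
\end{equation}

Now put $F=\A(\theta)$, an abelian extension of $\Q$. Because $d$ is odd, the commutator subgroup of $\Gal(M/\Q)$ is $\langle\sigma\rangle$. Therefore $M\cap F=\Q(\theta)$, and restriction identifies $\Gal(MF/F)$ with $\langle\sigma\rangle$. The $d$ entries of $u$ span $MF$ over $F$, so they are a basis. By \eqref{eq:line} and Lemma~\ref{lem:cyclic}, $I_\A(\beta)$ contains no non-zero form that is split over $\A$.

In particular, no non-zero rational linear form $L$ vanishes at $\beta$, since $L^2$ is split. So $0,\beta_1,\ldots,\beta_d$ are distinct and no two of them are opposite. This alphabet is faithful by Theorem~\ref{thm:main}.

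(ii) Let $S\subset E$, where $[E:\Q]\leq2d-1$ and $d\geq3$. If the $\beta_i$ satisfy a rational linear relation $L$, then $L^2$ shows that (b) holds. So assume that their rational span $W$ has dimension $d$. We claim that there is $\gamma\in E\setminus\Q$ with
\[
\dim(W+\gamma W)\leq2d-2.
\]
If $[E:\Q]\leq2d-2$, any irrational $\gamma\in E$ works. If $[E:\Q]=2d-1$, the orthogonal complement of $W$ for the trace pairing has dimension $d-1\geq2$. Choose independent elements $y,y'$ in it and put $\gamma=y'/y$. Then $y$ is orthogonal to both $W$ and $\gamma W$, which proves the claim.

It follows that $\dim(W\cap\gamma W)\geq2$, so there are independent $a,b\in W$ with $\gamma a,\gamma b\in W$. For $z\in W$, let $L_z$ be the rational linear form with $L_z(\beta)=z$. The split form $L_aL_{\gamma b}-L_{\gamma a}L_b$ lies in $I(\beta)$. It is non-zero because $L_a$ is proportional to neither $L_{\gamma a}$ nor $L_b$. So (b) holds.
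\end{proof}

\begin{remark}
Part (ii) is a number field counterpart of~\cite[Theorem~18]{BSZ}, which concerns finite fields. The duality used in its proof also appears in~\cite[Section~3]{BSZ}. In part (i), the condition on $f$ plays the role of the condition on the constant coefficient in~\cite[Construction~15]{RRT}.
\end{remark}

\section{Noise and integer alphabets}\label{sec:noise}

Suppose that each entry of $a_x$ is observed with an arbitrary error of size at most $\eta$. The observation determines the homometry class of every $x\in S^N$ if and only if $2\eta<\delta_S(N)$. Our second main result bounds this threshold.

\begin{theorem}[The gap]\label{thm:gap}
Let $K\geq3$.
\begin{description}
\item[(i)] For every alphabet $S$ with $K$ letters and diameter $\Delta$, and every $N\geq8K$ divisible by $8$,
\[
\delta_S(N)\leq4K\Delta^2\left(\frac{16K}{N}\right)^{2K-4}.
\]
The bound is witnessed by two signals of the same type.
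\item[(ii)] There are an alphabet $S$ with $K$ letters, one of them zero, and a constant $c>0$ such that $\delta_S(N)\geq cN^{-\kappa}$ for all $N\geq1$, where
\[
\kappa=\begin{cases}2K-4&\text{if }K=3,\\ 2K-3&\text{if $K$ is even},\\ 2K-1&\text{if $K\geq5$ is odd}.\end{cases}
\]
\end{description}
\end{theorem}

\begin{proof}
(i) Write $N=8m$ and $h=\lfloor m/d\rfloor$, so that $h\geq N/(16d)$. Consider the forms
\[
Q_{A,B}=(t_1+t_2)A+(t_2-t_1)B,
\]
where $A,B$ are integer linear forms and $B$ does not involve $t_1$. (The same space of forms gives the packing bound in~\cite[Section~6]{BSZ}.) If $Q_{A,B}=0$, then $t_1+t_2$ divides $B$, so $B=0$ and $A=0$.

The pair $(A,B)$ has $s=2d-1$ coefficients. In $Q_{A,B}(\beta)$, each of them multiplies a number of absolute value at most $2\Delta^2$. As the coefficients range over $\{0,\ldots,h\}$, we obtain $(h+1)^s$ values in an interval of length $2sh\Delta^2$. Subtracting the two closest, we find $(A,B)\neq(0,0)$ with coefficients in $[-h,h]$ and
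\[
|Q_{A,B}(\beta)|\leq\frac{2sh\Delta^2}{(h+1)^s-1}\leq2s\Delta^2h^{1-s}\leq4K\Delta^2\left(\frac{16K}{N}\right)^{2K-4}.
\]
Since $w(\pm A),w(\pm B)\leq dh\leq m$, Lemma~\ref{lem:eight} gives signals of length $N$ and of the same type with $D_\ell=\chi(\ell)Q_{A,B}$. By Lemma~\ref{lem:forms}, they are not homometric and $\|a_x-a_{x'}\|_\infty=|Q_{A,B}(\beta)|$.

(ii) Let $S=\{0,\beta_1,\ldots,\beta_d\}$ be any faithful alphabet of algebraic integers in a field of degree $e$. Let $\Lambda$ bound the absolute values of all conjugates of the $\beta_i$. If $x,x'$ are not homometric, then for some $\ell$ the algebraic integer $a_x[\ell]-a_{x'}[\ell]=D_\ell(\beta)$ is non-zero. Its norm has absolute value at least one, and each of its conjugates has absolute value at most $2N\Lambda^2$. Therefore
\begin{equation}\label{eq:liouville}
\delta_S(N)\geq(2N\Lambda^2)^{1-e}.
\end{equation}
For $K\geq4$, take the alphabet of Theorem~\ref{thm:degree}, with $e=e(K)$. For $K=3$, take $\{0,1,\sqrt[3]{2}\}$. It has $I(\beta)=0$, so it is faithful, and $e=3$.
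\end{proof}

\begin{remark}[Poisson noise]
One of the questions in~\cite[Section~6.2]{BEG} concerns the information-theoretic limits under Poisson statistics. Suppose that we observe independent Poisson counts with means $\lambda|\hat x[\xi]|^2$, for $\xi\in\Z_N$. For the pair in (i), the power spectra differ only at the four odd multiples of $N/8$, and the absolute differences add up to $\sqrt2\,N|Q_{A,B}(\beta)|$. The total variation distance between two Poisson laws is at most the difference of their means. So the laws of the two observations are at distance $O(\lambda N^{5-2K})$. Thus, for any fixed alphabet and $N$ divisible by $8$, identifying the homometry class of every signal with probability $2/3$ requires an exposure $\lambda$ of order at least $N^{2K-5}$.
\end{remark}

The same methods extend Proposition~\ref{prop:three}, less precisely, to more letters.

\begin{theorem}[Integer alphabets]\label{thm:integer}
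Let $K\geq3$. Every alphabet of $K$ integers with diameter $\Delta$ satisfies
\[
\nu(S)\leq32K\,\Delta^{1/(K-2)}.
\]
Conversely, there are $c_K>0$ and alphabets of $K$ integers with arbitrarily large diameter $\Delta$ such that $\nu(S)\geq c_K\Delta^{1/(e(K)-2)}$.
\end{theorem}

\begin{proof}
Let $h=\lceil(d\Delta)^{1/(d-1)}\rceil\leq4\Delta^{1/(d-1)}$. The $(h+1)^d$ linear forms with coefficients in $\{0,\ldots,h\}$ take at most $dh\Delta+1\leq h^d+1<(h+1)^d$ values at $\beta$. So some non-zero integer form $A$ with coefficients in $[-h,h]$ vanishes at $\beta$. Lemma~\ref{lem:eight} with $B=0$ and $m=dh$ gives $\nu(S)\leq8dh$, which proves the first bound.

For the converse, take the alphabet of Theorem~\ref{thm:degree} and rescale it so that $\beta_1=1$. By \eqref{eq:liouville}, its gap is at least $cN^{1-e}$, where $e=e(K)$. The number $\beta_2$ is irrational. By Dirichlet's theorem on simultaneous approximation~\cite[Chapter~II]{schmidt}, there are vectors $b\in\Z^d$, with $q=b_1$ arbitrarily large, such that
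\[
|b_i/q-\beta_i|\leq q^{-d/(d-1)}\qquad\text{for all }i.
\]
For large $q$, the set $\{0,b_1,\ldots,b_d\}$ has $K$ elements and diameter comparable to $q$. Suppose that its gap vanishes at length $N$. Then there is a non-homometric pair of patterns with $D_\ell(b)=0$ for all $\ell$. Evaluating the same patterns at $\beta$ gives
\[
cN^{1-e}\leq\max_\ell|D_\ell(\beta)|=\max_\ell|D_\ell(\beta)-D_\ell(b/q)|\leq CNq^{-d/(d-1)},
\]
where $C$ depends only on $\beta$. Hence $N\geq c'q^{d/((d-1)e)}$. Finally, $d/((d-1)e)\geq1/(e-2)$ because $e\geq2d$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Carbon, nitrogen and oxygen]
Let $S=\{0,6,7,8\}$. Apply Lemma~\ref{lem:shift} with $n=8$, $k=1$, $m=2$, $U[0]=t_1$, $V[1]=t_1-2t_2+t_3$ and $U[2]=V[3]=0$. We obtain
\begin{align*}
x&=(6,6,0,0,0,7,0,0,6,8,0,0,0,7,0,0),\\
x'&=(0,6,0,0,6,7,0,0,0,8,0,0,6,7,0,0).
\end{align*}
These signals have the same type and the same Fourier magnitudes. They are not homometric, since $x$ has two adjacent carbon atoms and $x'$ does not.
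\end{example}

\begin{example}[Sphere and hyperboloid]\label{ex:sphere}
Let $r,s\in(0,1/2)$ be algebraically independent over $\Q$, and let
\[
S_\pm=\bigl\{0,\;1,\;r,\;s,\;\sqrt{1-r^2\pm s^2}\bigr\}.
\]
The square root does not lie in $\Q(r,s)$, so $I(\beta)$ is spanned by $t_1^2-t_2^2\pm t_3^2-t_4^2$. By Corollary~\ref{cor:signature}, $S_-$ is faithful and $S_+$ is exceptional.
\end{example}

The last example shows that condition (b) cannot be replaced by a test on the signatures of rational relations.

\begin{example}\label{ex:cyclic}
Let $E=\Q(\cos(2\pi/11))\subset\A$, a cyclic field of degree five with Galois group $\langle\sigma\rangle$. Let the entries of $u$ be a basis of $E$, let $z\in\R$ be transcendental, and put $\beta=u+z\sigma u$. Every $Q\in I(\beta)$ satisfies $Q(u+T\sigma u)=0$. A rational form of rank at most four is split over a number field $F$ generated by square roots, and $EF/F$ is still cyclic of degree five. By Lemma~\ref{lem:cyclic}, every non-zero form in $I(\beta)$ therefore has rank five. In particular, $S=\{0,\beta_1,\ldots,\beta_5\}$ has six letters, no two of them opposite.

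Nevertheless, $S$ is exceptional. The vectors $\sigma^ju$, for $j\in\Z_5$, are a basis of $E^5$. Let $y_j$ be the dual linear forms. The conjugates of the split form $y_0y_2$ are the forms $y_jy_{j+2}$, and all of them vanish at $\beta$. Hence $y_0y_2\in I_\A(\beta)$.
\end{example}

\section{Extensions}\label{sec:extensions}

\subsection{Finite abelian groups}\label{sec:groups}

For signals on a finite abelian group $G$, define homometry by equality of the autocorrelations as polynomials in the letters. The second half of the proof of Theorem~\ref{thm:main} uses only Fourier inversion and the fact that characters take cyclotomic values. So a faithful alphabet remains faithful on every $G$, and Theorem~\ref{thm:gap}(ii) holds with $N=|G|$. In the other direction, a pair of signals on $\Z_N$ can be moved to any group containing $\Z_N$ by filling the remaining positions with $\alpha_0$. Thus the set of exceptional alphabets is the same in every dimension.

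\subsection{Other questions}

\begin{enumerate}
\item For $K\geq4$, Theorem~\ref{thm:gap} does not determine the best exponent exactly. Is it $2K-3$? For odd $K\geq5$, Theorem~\ref{thm:degree} likewise places the least degree only between $2K-2$ and $2K$.

\item Our construction needs subgroups of $\Z_N$, and our quantitative counterexamples have length divisible by eight. We do not know which alphabets fail at infinitely many prime lengths, or how the gap behaves along the primes.

\item The two exponents in Theorem~\ref{thm:integer} differ by a factor of about two. For $K\geq4$, what is the smallest diameter of an integer alphabet whose gap is positive at all lengths up to $N$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BSZ} C.~Bachoc, O.~Serra and G.~Z\'emor, An analogue of Vosper's theorem for extension fields, {\em Math. Proc. Cambridge Philos. Soc.} 163 (2017); arXiv:1501.00602.

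\bibitem{BE} T.~Bendory and D.~Edidin, Toward a mathematical theory of the crystallographic phase retrieval problem, {\em SIAM J. Math. Data Sci.} 2 (2020); arXiv:2002.10081.

\bibitem{BEG} T.~Bendory, D.~Edidin and I.~Gonzalez, Finite alphabet phase retrieval, arXiv:2301.10647 (2023).

\bibitem{elser} V.~Elser, The complexity of bit retrieval, {\em IEEE Trans. Inform. Theory} 64 (2018); arXiv:1601.03428.

\bibitem{EE} V.~Elser and S.~Eisebitt, Uniqueness transition in noisy phase retrieval, {\em New J. Phys.} 13 (2011); arXiv:1009.4693.

\bibitem{NSW} J.~Neukirch, A.~Schmidt and K.~Wingberg, {\em Cohomology of Number Fields}, 2nd ed., Springer, 2008.

\bibitem{patterson} A.~L.~Patterson, Ambiguities in the X-ray analysis of crystal structures, {\em Phys. Rev.} 65 (1944), 195--201.

\bibitem{rosenblatt} J.~Rosenblatt, Phase retrieval, {\em Comm. Math. Phys.} 95 (1984), 317--343.

\bibitem{RRT} R.~M.~Roth, N.~Raviv and I.~Tamo, Construction of Sidon spaces with applications to coding, {\em IEEE Trans. Inform. Theory} 64 (2018); arXiv:1705.04560.

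\bibitem{schmidt} W.~M.~Schmidt, {\em Diophantine Approximation}, Lecture Notes in Mathematics 785, Springer, 1980.

\bibitem{ZZ} R.~Zhang and H.~Zhang, Stability of sparse crystallographic phase retrieval, arXiv:2611.40405 (2026).

\end{thebibliography}

\end{document}
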